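\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rems}[thm]{Remarks}

\newcommand{\RR}{\mathbb R}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The refined \v{S}id\'ak--Khatri inequality from lengths of chords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the refined \v{S}id\'ak--Khatri inequality of Assouline, Chor and Sadovsky, both for centered Gaussian vectors and in its geometric form for an origin-symmetric convex set and a symmetric slab. It uses only Fubini's theorem and the fact that lengths of intervals add under Minkowski addition. The theorems of Pr\'ekopa, Anderson and Brunn--Minkowski are not needed.
\end{abstract}

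\section{Introduction}

In 1967, \v{S}id\'ak \cite{Sidak} and Khatri \cite{Khatri} showed that for a centered Gaussian vector $(X_1,\dots,X_n)$ the ratio
\[
R(c_1,\dots,c_n)=\frac{\Pr(|X_i|\le c_i\ \forall i\in[n])}{\prod_{i=1}^n\Pr(|X_i|\le c_i)},
\qquad c_1,\dots,c_n\in(0,\infty],
\]
is at least $1$. Assouline, Chor and Sadovsky \cite[Theorem 1]{ACS} refined this bound to a monotonicity statement. The purpose of this note is to simplify its proof.

\begin{thm}[Refined \v{S}id\'ak--Khatri inequality]\label{thm:prob}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with arbitrary, possibly singular, covariance. Then $R$ is non-increasing in each variable. In particular, for every $a_1\in(0,\infty]$,
\begin{equation}\label{eq:one}
\begin{split}
&\Pr(|X_1|\le 1+a_1)\,\Pr(|X_i|\le 1\ \forall i\in[n])\\
&\qquad\ge \Pr(|X_1|\le 1)\,\Pr(|X_1|\le 1+a_1,\ |X_2|\le 1,\dots,|X_n|\le 1),
\end{split}
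\end{equation}
and
\begin{equation}\label{eq:all}
R(1,\dots,1)\ge \sup_{a_1,\dots,a_n\in(0,\infty]}R(1+a_1,\dots,1+a_n).
\end{equation}
\end{thm}

The classical inequality follows because $R(\infty,\dots,\infty)=1$. We also obtain the geometric form \cite[Theorem 3]{ACS}, in which $\gamma_d$ is the standard Gaussian measure on $\RR^d$.

\begin{thm}\label{thm:slab}
If $K\subseteq\RR^d$ is a closed origin-symmetric convex set, $u\in\RR^d$ and $T=\{x:|\iprod{x}{u}|\le1\}$, then
\begin{equation}\label{eq:slab}
\gamma_d(\conv(K\cup T))\,\gamma_d(K\cap T)\ge\gamma_d(K)\,\gamma_d(T).
\end{equation}
\end{thm}

The proof in \cite{ACS} integrates out the $d-1$ directions parallel to the slab all at once. It then needs the resulting marginal to be log-concave, which is Pr\'ekopa's theorem. We integrate out one direction at a time, so that the sections are intervals and only their lengths matter. This gives an identity, equation \eqref{eq:identity} below, which lowers the dimension by one. In dimension one it remains to observe that two symmetric intervals are nested.

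\section{Background}

We write $[n]=\{1,\dots,n\}$, and call a set $K$ symmetric if $K=-K$. Convex sets may be empty or unbounded. The length of an interval $J$ is $|J|$, with $|\emptyset|=0$, and $\varphi$ is the density of $\gamma_1$. For $c\in(0,\infty]$ we put
\[
S_c=\{x\in\RR^d:|x_1|\le c\},\qquad p(c)=\gamma_d(S_c).
\]
The symbol $S_c$ is used in every dimension. The function $p$ is positive, increasing and independent of $d$.

Both theorems come down to the fact that $\gamma_d(K\cap S_c)/p(c)$ is non-increasing in $c$ when $K$ is symmetric and convex. The shortest earlier route that we know views this ratio as the Gaussian average over $[-c,c]$ of the even function
\[
f(t)=\gamma_{d-1}(\{v:(t,v)\in K\}),
\]
and uses that $f$ is non-increasing in $|t|$. That property carries all the difficulty. It follows from Anderson's theorem \cite{Anderson}, the tool used by \v{S}id\'ak, which Anderson derived from the Brunn--Minkowski inequality. It also follows from the log-concavity of $f$, given by Pr\'ekopa's theorem \cite{Prekopa}. Log-concavity is the tool in \cite{ACS}, which builds on an argument of Giannopoulos \cite{Giannopoulos}, and in recent accounts of the classical inequality such as \cite[Lemma 3.14]{BN} and \cite[Lemma B.1]{Mulgund}. One may also deduce the monotonicity from Kanter's theorem on the peakedness of product measures \cite{Kanter}. The usual proof of that theorem again uses the Pr\'ekopa--Leindler inequality; see \cite[Theorem 3.6]{PP}.

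For two arbitrary symmetric convex sets, Royen \cite{Royen} proved that $\gamma_d(K\cap T)\ge\gamma_d(K)\gamma_d(T)$. Tehranchi \cite{Tehranchi} conjectured that the left side may be multiplied by $\gamma_d(K+T)$. This was confirmed by Milman, Nakamura and Tsuji \cite{MNT}, and another proof was given by Al-Ghattas and Gamarnik \cite{AG}. When $T$ is a slab, their inequality is weaker than \eqref{eq:slab}, since $K+T$ contains $\conv(K\cup T)$ for nonempty $K$.

The ingredients of our argument are classical. Reducing to symmetric intervals by means of level sets is the idea of \cite{Giannopoulos} and \cite[Lemma 9]{ACS}. Mixtures of indicators of symmetric convex sets were studied by Sherman \cite{Sherman}, Dharmadhikari and Jogdeo \cite{DJ}, and Kanter \cite{Kanter}. The concavity of chord length is the familiar reason why Steiner symmetrization preserves convexity. Our contribution is to combine these so that no theorem about marginals is required. We are not aware of an earlier proof along these lines.

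\section{Proofs}

\subsection{The probabilistic and geometric inequalities}

We first state the monotonicity described above and read off both theorems from it. Its proof is in the next subsection.

\begin{lem}\label{lem:mono}
For every symmetric convex Borel set $K\subseteq\RR^d$, the function $c\mapsto\gamma_d(K\cap S_c)/p(c)$ is non-increasing on $(0,\infty]$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
After relabeling, it suffices to vary $c_1$. If $X_1=0$ almost surely, then $R$ does not depend on $c_1$. Otherwise, realize $X_i=\iprod{Y}{u_i}$ with $Y$ a standard Gaussian vector in $\RR^n$, and rotate so that $u_1=\sigma e_1$ with $\sigma>0$. For the symmetric convex set $K=\{x:|\iprod{x}{u_i}|\le c_i\ \forall i\ge2\}$ we have
\[
R(c_1,\dots,c_n)\prod_{i=2}^n\Pr(|X_i|\le c_i)=\frac{\gamma_n(K\cap S_{c_1/\sigma})}{p(c_1/\sigma)},
\]
which is non-increasing in $c_1$ by Lemma \ref{lem:mono}. Raising $c_1$ from $1$ to $1+a_1$, with the other variables equal to $1$, gives \eqref{eq:one}. Raising each variable in turn gives \eqref{eq:all}.
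\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slab}]
After a rotation $T=S_a$, where $a=1/\|u\|\in(0,\infty]$. Let $b=\sup\{|x_1|:x\in K\cup T\}\in[a,\infty]$. Since $K\subseteq S_b$, Lemma \ref{lem:mono} gives
\[
p(b)\,\gamma_d(K\cap T)\ge \gamma_d(K)\,\gamma_d(T).
\]
It remains to check that $\conv(K\cup T)$ contains every $x$ with $|x_1|<b$, since it then has measure at least $p(b)$. By the definition of $b$ and by symmetry, $x_1=\lambda k_1$ for some $k\in K\cup T$ and $\lambda\in[0,1)$. The point $t=(x-\lambda k)/(1-\lambda)$ has first coordinate zero, so $t\in T$, and $x=\lambda k+(1-\lambda)t$.
\end{proof}

\subsection{Removing one coordinate}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
We use induction on $d$. If $d=1$, one of the symmetric intervals $K$ and $S_c$ contains the other. The ratio is therefore $\min\{1,\gamma_1(K)/p(c)\}$, which is non-increasing in $c$.

Let $d\ge2$. For $y\in\RR^{d-1}$ and $h,z>0$, put
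\[
J_h(y)=\{w\in\RR:(y,w)\in K,\ \varphi(w)>h\},
\qquad
K_{h,z}=\{y\in\RR^{d-1}:|J_h(y)|>z\}.
\]
Both $K$ and the bounded interval $\{\varphi>h\}$ are symmetric and convex. Hence $J_h(y)$ is a bounded interval, $J_h(-y)=-J_h(y)$, and for $0<\lambda<1$,
\[
J_h(\lambda y+(1-\lambda)y')\supseteq\lambda J_h(y)+(1-\lambda)J_h(y').
\]
If $y,y'\in K_{h,z}$, the right side has length $\lambda|J_h(y)|+(1-\lambda)|J_h(y')|>z$. Thus $K_{h,z}$ is symmetric and convex. It is also Borel, since $|J_h(y)|$ is a Borel function of $(y,h)$ by Fubini's theorem.

Now write $\varphi(w)=\int_0^\infty \mathbf 1_{\{\varphi(w)>h\}}\,dh$ and $|J_h(y)|=\int_0^\infty\mathbf 1_{K_{h,z}}(y)\,dz$. As $(y,w)\in S_c$ exactly when $y\in S_c$, Fubini's theorem for nonnegative functions gives
\begin{equation}\label{eq:identity}
\begin{split}
\gamma_d(K\cap S_c)
&=\int_0^\infty\!\!\int_{S_c}|J_h(y)|\,d\gamma_{d-1}(y)\,dh\\
&=\int_0^\infty\!\!\int_0^\infty\gamma_{d-1}(K_{h,z}\cap S_c)\,dz\,dh.
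\end{split}
\end{equation}
Divide by $p(c)$. The sets $K_{h,z}$ do not depend on $c$, so by the induction hypothesis the last integrand becomes non-increasing in $c$. The same then holds for the integral.
\end{proof}

\begin{rems}\leavevmode
\begin{itemize}
\item The standard proof of the Pr\'ekopa--Leindler inequality is also an induction on the dimension. There one first proves a one-dimensional functional inequality and then applies it at every step. Here the inductive step is an identity. This is enough because, for $a\le b$, the assertion $p(b)\gamma_d(K\cap S_a)\ge p(a)\gamma_d(K\cap S_b)$ is linear in $\mathbf 1_K$. It therefore passes to mixtures, which log-concavity does not.
\item The Gaussian density enters the proof of Lemma \ref{lem:mono} only through the fact that its level sets $\{\varphi>h\}$ are bounded symmetric intervals. The same proof gives the lemma for any product of even probability densities that are non-increasing on $[0,\infty)$, with $p(c)$ the measure of $S_c$. This includes products of Cauchy densities, which are not log-concave. Such measures also fall under Kanter's theory \cite{Kanter}.
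\end{itemize}
\end{rems}

\end{document}
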